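\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Inv}{Inv}

\begin{document}

\title{An equivalent metric on the permutation group with an exactly
solvable isoperimetric problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We answer a question of Schechtman. For all large $n$ we construct a (not
necessarily invariant) metric on the permutations of $n$ points which is
equivalent to the Hamming metric with absolute constants, and for which we
solve the isoperimetric problem exactly: for every cardinality and every
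radius we give a formula for the size of the smallest neighbourhood and a set
attaining it. We also show that a solution of the classical form, in which a
point and all its iterated neighbourhoods are extremal, forces distortion at
least $c\log\log n$.

\medskip
\noindent 2020 Classification: 60E15, 05D05, 46B06

\noindent Keywords: isoperimetric problem, symmetric group, concentration of
measure.
\end{abstract}

\section{Introduction}

For a subset $A$ of a finite metric space $(X,\rho)$ put
$A^\rho_r=\{x:\rho(x,A)\le r\}$. The isoperimetric problem asks for the
minimum of $|A^\rho_r|$ when $|A|$ and $r$ are given, and for a set attaining
it. On the discrete cube it was solved by Harper \cite{H66}. We study it on the
group $\Pi_n$ of permutations of $[n]=\{1,\dots,n\}$, whose usual metric is
$d_n(\sigma,\pi)=|\{i:\sigma(i)\ne\pi(i)\}|$.

Maurey \cite{Maurey} proved a concentration inequality on $(\Pi_n,d_n)$, which
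was later strengthened by Talagrand \cite{Tal}. These inequalities bound
neighbourhoods from below but do not identify the minimum. There are sharp
results on the edge boundary of certain sets of permutations
\cite{AEK,EFF}, and approximate or asymptotic results on neighbourhoods in
slices and Hamming graphs \cite{CEK,H99}. Schechtman \cite{Sch} asked whether
one can replace $d_n$ by a metric, equivalent to it with constants independent
of $n$, for which the isoperimetric problem can be solved. The question is
recalled by Spektor \cite{Sp} in connection with Khinchine inequalities for
permutations. We are not aware of an earlier answer. The purpose of this paper
is to give a positive one.

The solution is expressed through a probability distribution on the line.
Let $\Lambda$ be a large constant and
$\kappa=\log\lceil n^{\Lambda^2/10^6}\rceil$. Let $j$ be the odd function
given for $v\ge0$ by
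$$
 j(v)=\min\Big\{\kappa,\ \max\Big\{g(v),\frac{\Lambda^2v}{n}\Big\}\Big\},
 \qquad g(v)=\Lambda\,\frac{\sqrt{1+v}-1}{\sqrt n}.
$$
Define $I$ on $[0,1]$ and the distribution function $\Theta$ on $\R$ by
\begin{equation}\label{model}
 I(s)=\int_0^s j\Big(\log\frac{1-p}{p}\Big)\,dp,\qquad
 \Theta'=I(\Theta),\quad \Theta(0)=\tfrac12,
\end{equation}
and put $\phi_t(s)=\Theta(\Theta^{-1}(s)+t)$, with $\phi_t(0)=0$ and
$\phi_t(1)=1$. Write $M=n!$. For $1/M\le s\le1/2$ and $L=\log(1/s)$, the number
$I(s)$ is of order $s(\sqrt{L/n}+L/n)$.

\begin{theorem}\label{main}
There are positive absolute constants $\Lambda,\gamma,c_0,n_0$ with the
following property. Let $n\ge n_0$ and $T=\lfloor\gamma n\rfloor$. There is an
integer-valued metric $\rho$ on $\Pi_n$, of diameter at most $T+2$, such that
$c_0d_n\le\rho\le2d_n$ and
\begin{equation}\label{formula}
 \min_{|A|=m}|A^\rho_{t+1}|=\big\lceil M\phi_t(m/M)\big\rceil
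 \qquad\mbox{for all } 1\le m\le M,\quad t=0,1,\dots,T.
\end{equation}
For $m\le M\Theta(-t/2)$ the minimum is attained by an initial segment of one
of the linear orders constructed in Section~\ref{sorders}. For larger $m$ it is
attained by any $m$ points outside the $(t+1)$-neighbourhood of a suitable
(possibly empty) initial segment.
\end{theorem}

Since $\rho$ is integer-valued and has diameter at most $T+2$, this covers
every radius. The metric is built for the purpose, and we do not claim that it
is invariant. For $d_n$ itself we obtain the answer up to a constant factor in
the radius (Corollary~\ref{cor}).

On the cube, as on the sphere, one can start from a point and take
neighbourhoods repeatedly without leaving the class of extremal sets. No
uniformly equivalent metric on $\Pi_n$ has a solution of this kind.

\begin{theorem}\label{neg}
Let $n\ge n_0$ and let $\varrho$ be a metric on $\Pi_n$ with
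$d_n\le\varrho\le Dd_n$. Suppose that some family of sets contains a singleton,
is closed under taking $\varrho$-neighbourhoods, and consists of sets which
solve the isoperimetric problem for every radius. Then $D\ge c\log\log n$,
where $c>0$ is an absolute constant.
\end{theorem}

The idea behind Theorem~\ref{main} is to shrink $d_n$ by a large constant
except along certain statistics, whose sublevel sets then become extremal.
Different cardinalities need different statistics. Section~\ref{sline} contains
the inequalities on the line to which the problem is reduced. In
Section~\ref{slevels} we define the statistics and show that their level sets
expand well. In Section~\ref{sorders} we order each level set, which is what
makes (\ref{formula}) exact. Theorem~\ref{main} is proved in
Section~\ref{sproof}, and Theorem~\ref{neg} in the last section.

\medskip
\noindent{\bf Notation.} We work with the transposition distance $d$, which
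satisfies $d\le d_n\le2d$, and write $A^{(r)}$ for the closed
$r$-neighbourhood. The uniform probability is $\mu$, and
$\mu_P(A)=|A\cap P|/|P|$. We put $\bar s=\min\{s,1-s\}$. In
Sections~\ref{sline}--\ref{sproof}, $C$ and $c$ denote positive absolute
constants which do not depend on $\Lambda$. The other constants are chosen in
this order: $\Lambda$ large; integers $R_1,R_2,R_3,R$ large; $\beta$ small;
$\gamma$ small. Finally $n$ is taken large.

\section{Inequalities on the line}\label{sline}

Let $\delta=1/(16\Lambda^2)$, so that $j=g$ on $[0,4\delta n]$. Besides the
model (\ref{model}) we need a \emph{slow model}
$I^\circ,\Theta^\circ,\phi_t^\circ$, defined in the same way from
$$
 j^\circ(v)=\min\big\{\kappa,\ g(v)+\eps_0\min\{(v-2\delta n)_+,1\}\big\},
 \qquad v\ge0.
$$
We choose $\eps_0\in[0,e^{-\delta n}]$ so that $I^\circ(s)=I(s)$ whenever
$|\log\frac{1-s}s|\le2\delta n$. This is possible by continuity, since for
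$\eps_0=0$ we have $0\le I-I^\circ\le\kappa e^{-4\delta n}$. The functions
$\Theta$ and $\Theta^\circ$ agree in the corresponding range. As $j-j^\circ$
changes sign once on $[0,\infty)$, we have $I^\circ\le I$ everywhere.

Everything else in this section holds for both models, and we omit the circle.
The function $j$ is nondecreasing, $j(v+h)-j(v)\le Cj(h)$ for $v\in\R$ and
$h\ge0$, $j'\ge1/n$ on $[0,4n]$, and $j(v)$ is of order $\Lambda v/\sqrt n$ on
$[0,1]$. Hence $I$ is concave and symmetric about $1/2$. The measure $\nu$ with
density $\theta=\Theta'$ is symmetric and log-concave, and $\phi_t$ is concave,
with $\phi_t'(\Theta(u))=\theta(u+t)/\theta(u)$. Moreover,
\begin{equation}\label{basic}
\begin{gathered}
 2n^{-1/2}\bar s\le I(s)\le\kappa\bar s,\qquad I(s)\ge c\,s\,j(\log(1/s)),\\
 \phi_1(s)\ge s+n^{-1/2}\bar s,\qquad |(\log\theta)'|\le\kappa .
\end{gathered}
\end{equation}
(For the second inequality, integrate over $[0,s/2]$ if $s\le1/2$, and use
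$I(s)\ge2\bar sI(1/2)$ otherwise.) Since $\kappa$ is of order $\log n$, the
density $\theta$ is almost constant on intervals of length $O(1/n)$. We use
this without comment.

Let $a,b:\R\to[0,1]$ be step functions. Put $[a]=\Theta^{-1}(\int a\,d\nu)$ and
$[U]=[\one_U]$. Call the pair $(a,b)$ \emph{$(t,h)$-separated} if
$$
 \phi_h(a(u))+b(u')\le1\qquad\mbox{for almost all $u,u'$ with $|u-u'|<t$.}
$$
This condition is symmetric in $a$ and $b$.

For a finite union of intervals $U$, let $U^t$ be its $t$-neighbourhood and
$\Per U$ the sum of $\theta$ over its endpoints. Let $p\ge q$ be the values of
$\overline{\Theta(e)}$ at the endpoints $e$ nearest to $0$ in $(-\infty,0]$ and
in $(0,\infty)$, a missing endpoint contributing $0$. Then
$p+q\ge\overline{\nu(U)}$, and so
\begin{equation}\label{per}
 \Per U\ge I(p)+I(q)\ge I(\nu(U)).
\end{equation}
This gives the classical fact that $[U^t]-t$ is nondecreasing: its derivative
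is $\Per U^t/I(\nu(U^t))-1$. The next lemma is a variant of Bobkov's theorem on
half-spaces \cite{Bob}.

\begin{lemma}\label{plane}
There is an absolute constant $C_0$ such that every $(t,C_0t)$-separated pair
satisfies $\phi_t(\int a\,d\nu)+\int b\,d\nu\le1$.
\end{lemma}

\begin{proof}
The set $E=\{(u,u'):\Theta(u)<\nu\{a>\Theta(u')\}\}$ is a down-set in $\R^2$
with $\nu^2(E)=\int a\,d\nu$. Applying $[U^t]\ge[U]+t$ to the level sets of $a$
gives $\nu^2(E+t(1,C_0))\le\int(1-b)\,d\nu$. So it suffices to show that the
measure $m$ of a down-set moving with velocity $(1,C_0)$ grows at rate at least
$I(m)$. If the section over $u$ has measure $\alpha(\Theta(u))$, this means
\begin{equation}\label{inf}
 I(m)\le\int_0^1\alpha I'\,ds+C_0\int_0^1I(\alpha)\,ds,\qquad
 m=\int_0^1\alpha\,ds,
\end{equation}
for nonincreasing $\alpha$. Replacing $\alpha(s)$ by $1-\alpha(1-s)$, we may
assume that $m\le1/2$. Since $\int_0^s\alpha\ge s\alpha(s)$,
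$$
 I(m)=\int_0^1\alpha(s)I'\Big(\int_0^s\alpha\Big)ds
 \le\int_0^1\alpha(s)I'(s\alpha(s))\,ds .
$$
For $s\le3/4$, the values of $\log\frac{1-p}p$ at $p=s\alpha$ and $p=s$ differ
by at most $4\log(1/\alpha)$. Hence
$\alpha(I'(s\alpha)-I'(s))\le C\alpha j(\log(1/\alpha))\le CI(\alpha)$. For
$s\ge2/3$ we have $\alpha\le3/4$, so
$\alpha I'(s\alpha)\le I(s\alpha)/s\le CI(\alpha)$. Also
$-\int_{3/4}^1\alpha I'\le\alpha(3/4)I(3/4)\le12\int_{2/3}^{3/4}I(\alpha)$.
These estimates prove (\ref{inf}).
\end{proof}

\begin{lemma}\label{stab}
Let $t\ge1/2$ and let $(a,b)$ be $(t,C_0t+1)$-separated, with
$0<\int a\,d\nu\le\int b\,d\nu$ and $[a]+[b]+t\ge-n^{-190}$. Assume that
$\int a\,d\nu\ge e^{-2n}$, or that $a\le1/2$ wherever $\Theta\ge1/4$. Then,
after possibly exchanging $a$ and $b$, we have with $x=[a]$
$$
 \int|a-\one_{(-\infty,x)}|\,d\nu\le n^{-80}\theta(x),\qquad
 \int|b-\one_{(x+t,\infty)}|\,d\nu\le n^{-80}\theta(x+t).
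$$
\end{lemma}

\begin{proof}
Put $\eps=n^{-190}$ and $U=\{a>1/2\}$. Lemma~\ref{plane} applied to
$(\phi_1\circ a,b)$ gives $[\phi_1\circ a]\le[a]+\eps$. By (\ref{basic}),
$\int|a-\one_U|\,d\nu\le2\sqrt n\,\eps\,\theta([a])$. The same holds for $b$ and
the set $\{b>1/2\}$, which is at distance at least $t$ from $U$. Therefore
$[U^t]-t\le[U]+3n\eps$. Hence, for some $\tau\le\sqrt\eps$, the set $U^\tau$
satisfies
$$
 \Per U^\tau\le(1+\eta)I(w),\qquad
 w=\overline{\nu(U^\tau)},\quad\eta=3n\sqrt\eps .
$$
Let $p\ge q$ be as in (\ref{per}) for $U^\tau$, and let $q'=(w-p)_+\le q$. We
claim that $q'\le n^2\eta w$. Under the second assumption, $q=0$. Under the
first, we may suppose that $q'\ge e^{-3n}$. Then $j'\ge1/n$ gives
$I(q')-q'I'(q')\ge cq'/n$, while $I(w)\le I(p)+q'I'(q')$. Thus
$cq'/n\le\eta I(w)$, which proves the claim.

It follows that $I(p)\ge(1-n^2\eta)I(w)$. Every other endpoint $e$ of $U^\tau$
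therefore has $\theta(e)\le2n^2\eta I(w)$, and by concavity
$\overline{\Theta(e)}\le2n^2\eta w$. So $U^\tau$ differs from a half-line by
measure at most $4n^2\eta w$. After a reflection if necessary, $a$ is within
$n^{-89}\theta(x)$ of $\one_{(-\infty,x)}$ in $L_1(\nu)$, where $x=[a]$.

Let $b^*=\max\{b,\one_{(x+t,\infty)}\}$. Lemma~\ref{plane} applied to
$(a\one_{(-\infty,x)},b^*)$ gives $[b^*]\le-x-t+n^{-88}$. Since
$[b]\ge-x-t-\eps$, both $b$ and $\one_{(x+t,\infty)}$ are within
$n^{-87}\theta(x+t)$ of $b^*$. If a reflection was used, we undo it and
exchange $a$ and $b$.
\end{proof}

The last lemma says that a small piece added to a half-line, and not attached
to it, costs strictly more than moving the endpoint.

\begin{lemma}\label{wall}
Let $t\ge1/2$ and let $(a,b)$ be $(t,C_0t+1)$-separated. Suppose that $a=0$ on
$(-\infty,x)$, $a\le1/2$ on $[x,x+1/n]$, and
$m=\int a\,d\nu\le n^{-20}\theta(x)$. Assume that $\Theta(x)\ge e^{-2n}$, or
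that $a\le1/2$ everywhere. Then
$$
 \int_{x+t}^\infty(1-b)\,d\nu\ge(1+n^{-6})\frac{\theta(x+t)}{\theta(x)}\,m .
$$
\end{lemma}

\begin{proof}
Put $\tau=n^{-4}$ and $\Gamma=(1+n^{-5})\theta(x+\tau)/\theta(x)$. We construct
$a_1$, vanishing on $(-\infty,x+\tau)$, such that
$\int a_1\,d\nu\ge\Gamma m$ and $(a_1,b)$ is
$(t-\tau,C_0(t-\tau))$-separated.

If $a\le1/2$ everywhere, take $a_1(u)=(1+n^{-1/2})a(u-\tau)$ and use
(\ref{basic}). Otherwise multiply $a$ by $1+n^{-1/2}$ on $[x,x+1/n]$ only, and
then set it to zero on a subinterval $[y,y+2\tau]$ carrying at most a fraction
$4n^{-3}$ of its mass on $[x,x+1/n]$. Shift the part to the left of this gap by
$\tau$ to the right. Its mass is multiplied by at least
$e^{-\kappa\tau}\ge(1-n^{-3})\Gamma$. Replace the part $a_2$ to the right of the
gap by $\phi_{C_0\tau}(\sup_{|u'-u|<\tau}a_2(u'))$. By Lemma~\ref{plane} its
mass is multiplied by at least $\exp(\tau I'(3m))$. This is at least $\Gamma$,
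because $I'(3m)\ge I'(\Theta(x))+1/n$. The two resulting functions have
disjoint supports, and the factor $1+n^{-1/2}$ pays for both losses. Their sum
is $a_1$.

Apply Lemma~\ref{plane} to $a_1+\one_{(-\infty,x+\tau)}$ and
$b\one_{(x+t,\infty)}$. The integral in question is at least
$$
 \phi_{t-\tau}\big(\Theta(x+\tau)+\Gamma m\big)-\Theta(x+t)
 \ge(1-n^{-10})\frac{\theta(x+t)}{\theta(x+\tau)}\,\Gamma m. \qedhere
$$
\end{proof}

\section{Statistics and their level sets}\label{slevels}

Put $\eta=n^{-2}$. Two nonempty subsets $P,Q$ of a finite metric space are
\emph{$K$-linked} if $\mu_Q(A^{(K)})\ge e^{-\eta}\mu_P(A)$ for all
$A\subset P$, and the same holds with $P$ and $Q$ exchanged. The hypothesis
of the next lemma is an approximate form of Schechtman's notion of length
\cite{Sch82}.

\begin{lemma}\label{length}
Suppose that a finite metric space $\Omega$ is divided into singletons by
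$L\le2n$ successive refinements, and that any two parts arising in one step
from the same part are $K$-linked. Then for $A\subset\Omega$ and $h\ge1$,
$$
 \mu_\Omega(A^{(CK\Lambda^2h)})\ge\phi_h(\mu_\Omega(A)),\qquad
 \mu_\Omega(A^{(CK\Lambda h)})\ge\phi^\circ_h(\mu_\Omega(A)).
$$
\end{lemma}

\begin{proof}
Let $a=\mu_\Omega(A)>0$. Let $a_P$ be the densities of $A$ in the parts $P$ of
the first refinement, and $a_*=\max a_P$. We first show by induction that
\begin{equation}\label{power}
 \mu_\Omega(A^{(K)})\ge e^{-\eta}a^{1-1/L}\ge e^{-\eta}a^{1-1/(2n)}.
\end{equation}
The case $L=1$ is trivial. The density of $A^{(K)}$ in $P$ is at least
$e^{-\eta}a_*$, and by induction at least $e^{-\eta}a_Pa_*^{-1/(L-1)}$. Average
each bound over $P$ and take the geometric mean with weights $1/L$ and $1-1/L$.

Next, if $P,Q$ are $K$-linked and each satisfies (\ref{power}), then
\begin{equation}\label{exact}
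 \mu_Q(S^{(2K)})\ge\mu_P(S)\qquad(S\subset P).
\end{equation}
Indeed, let $s=\mu_P(S)$ and $s'=1-\mu_Q(S^{(2K)})$. Then
$1-s'\ge e^{-2\eta}s^{1-1/(2n)}\ge\min\{s,1/2\}$, and symmetrically
$1-s\ge\min\{s',1/2\}$. Hence $s+s'\le1$.

Let $\Phi$ be the normal distribution function, $\tau_1=1/10$ and
$\tau_{L+1}=\tau_L-3\tau_L^3$, so that $\tau_L\ge c/\sqrt L$. We claim that
\begin{equation}\label{gauss}
 \mu_\Omega(A^{(2K)})\ge\Phi(\Phi^{-1}(a)+\tau_L).
\end{equation}
For the induction step put $\tau=\tau_{L-1}$, $\chi=\Phi(\Phi^{-1}+\tau)$ and
$a_0=\chi^{-1}(a_*)$. By (\ref{exact}), the density of $A^{(2K)}$ in $P$ is at
least $\max\{a_*,\chi(a_P)\}$. This suffices if $a\le a_0$. Otherwise, it is at
least the value at $a_P$ of the line which meets the graph of $\chi$ at $a_0$
and $a_*$. So $\mu_\Omega(A^{(2K)})$ is at least the value of this line at $a$.
On $[a_0,a_*]$ the derivative $\chi'$ varies by a factor $e^{\tau^2}$. If
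$\chi(a)=\Phi(z)$, the line therefore falls short of $\chi(a)$ by at most
$$
 2\tau^2\min\{\Phi(z)-\Phi(z-\tau),\ \Phi(z+\tau)-\Phi(z)\}
 \le\Phi(z)-\Phi(z-3\tau^3).
$$
Here we used the first term if $z\le0$ and the second if $z>0$. This proves
(\ref{gauss}).

Put $v=\log\frac a{1-a}$ and $e(v)=\sqrt{(1+|v|)/n}+|v|/n$. Passing to
$A^{(2K)}$ raises $v$ by at least $c\,e(v)$. This follows from (\ref{gauss}) if
$|v|\le n$, from (\ref{power}) if $v<-n$, and from (\ref{power}) for the
complement of $A^{(K)}$ if $v>n$. Along the flows $\phi_h$ and $\phi_h^\circ$,
the speed of $v$ is at most $C\Lambda^2e(v)$ and $C\Lambda e(v)$ respectively.
So one such step dominates $\phi_{c/\Lambda^2}$ and $\phi^\circ_{c/\Lambda}$,
and we iterate.
\end{proof}

\noindent{\bf Coordinates.} Every permutation is uniquely a product
$(n\ y_n)\cdots(2\ y_2)$ with \emph{digits} $y_i\in[i]$. Changing one digit
moves it by at most $2$. In particular Lemma~\ref{length} applies to $\Pi_n$.

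Put $N_0=\lfloor n/10^6\rfloor$, $N_1=128N_0$ and $n'=n-64N_1$. Divide the last
$64N_1$ positions into \emph{blocks} of $64$, numbered from the end, and divide
each block into $32$ pairs. Let $F$ be the set of injections from these
positions to $[n]$, with the Hamming distance. Extend $f\in F$ to a permutation
$e_f$ by closing each path of its graph into a cycle. Deleting one arc changes
this closure by at most one transposition. Each $\sigma$ is uniquely $e_f\pi$
with $\pi\in\Pi_{n'}$. Using the digits of $\pi$, we identify
$$
 \Pi_n=F\times Z,\qquad Z=[n']\times[n'-1]\times\dots\times[2].
$$
Two points which differ in $i$ coordinates are at distance at most $2i$.

Let $n\le2^l<2n$, and regard $[n]$ as a subset of the field with $2^l$ elements,
written as strings of $l$ bits. The \emph{output} of a block with values
$x_1,\dots,x_{64}$ is $x_1x_2+x_3x_4+\dots+x_{63}x_{64}$. This is the inner
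product extractor (cf.\ \cite{CG}). We need the following property.
\begin{itemize}
\item[$(*)$] If ten pairs of a block are refilled with random distinct values
from a set $U\subset[n]$ with $|U|\ge n/2$, then each output has probability
$(1+O(n^{-4}))2^{-l}$.
\end{itemize}
Indeed, for a nontrivial additive character $\chi$, Parseval's identity gives
$|\sum_{x,y\in U}\chi(xy)|\le Cn^{3/2}$. Remove the condition that the $20$
values be distinct by inclusion and exclusion over partitions of the variables.
A partition with $20-i$ classes leaves at least $10-2i$ pairs untouched, so it
contributes $O(n^{20-i-(5-i)_+})=O(n^{15})$. All nontrivial Fourier coefficients
of the output are thus $O(n^{-5})$, and $(*)$ follows.

\medskip
\noindent{\bf Directions.} A \emph{direction} $\xi$ is given by a function
$k_\xi:\Pi_n\to\{0,1,\dots\}$, whose level sets we call \emph{levels}. There
are three kinds. To each direction of the second or third kind we attach a word
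$w\in\{0,1\}^{N_0}$, with $w_i=0$ for $i>N_0$. There are fewer than $n^2$
directions, so we can choose these words at mutual distances at least $N_0/4$.
\begin{itemize}
\item The \emph{main direction} $\xi=0$. Here $\lambda=3$ and $N=N_0$, and
$k_0$ is the number of blocks $i\le N$ whose output fails to begin with $000$.
\item A \emph{block direction} for each $2\le\lambda\le l$ and
$N_0\le N\le N_1$. Here $k_\xi$ is the number of blocks $i\le N$ whose output
fails to begin with the string $(1,w_i,0,\dots,0)$ of length $\lambda$.
\item A \emph{coset direction} for each $1\le p\le n-64N_0$. Fix $\sigma_\xi$
whose $i$-th output begins with $(1,w_i)$ for all $i\le N_0$. Then $k_\xi$ is
the distance to the coset $\sigma_\xi\Pi_p$. Equivalently, $k_\xi(\sigma)$ is
the number of $i>p$ for which the digit $y_i$ of $\sigma_\xi^{-1}\sigma$ is not
$i$.
\end{itemize}
A transposition changes $k_\xi$ by at most $2$. In the first two cases the
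levels are sets $F_k\times Z$. By $(*)$, every pattern of $k$ failing blocks has
probability
\begin{equation}\label{binom}
 (1+O(n^{-3}))(1-2^{-\lambda})^k2^{-\lambda(N-k)}.
\end{equation}

\begin{lemma}\label{levels}
In the main and block directions, $F_k$ and $F_k\times Z$ satisfy the
hypothesis of Lemma~\ref{length} with $K\le C$. In every direction, if a set has
density $a$ in a level, then its $C$-neighbourhood has density at least $a$ in
each adjacent level. The same holds for the sets $F_k$.
\end{lemma}

\begin{proof}
Take two patterns of failures which differ in at most two blocks. Group the
injections into classes by forgetting ten pairs in each of these blocks. The
classes have bounded diameter. By $(*)$, a class which meets one pattern meets
both, in proportions independent of the class up to a factor $1+O(n^{-4})$. So
the two patterns are linked with error $O(n^{-4})$. By (\ref{binom}), two
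families of patterns, each with a fixed number of failures, are then $C$-linked
if they are joined by a biregular graph of such changes. This applies to $F_k$
and $F_{k+1}$. It also applies to the two parts obtained at each step when we
reveal, inside $F_k$, which blocks fail, one block at a time.

Once the pattern is known, reveal the values block by block and one position at
a time, except that the last $11$ pairs of a block are revealed together. Two
parts $P,Q$ arising in one step correspond to tuples $x,x'$ of length $1$ or
$22$. Let $D$ be the set of their entries, and let $\tau$ be a permutation of
$D$ taking $x$ to $x'$. For an injection extending the revealed values, call a
block damaged if it is not completely revealed and contains a value from $D$.
There are at most $23$ damaged blocks. Each has at least ten unrevealed pairs
with no value from $D$, because $11-1=32-22=10$. Form classes by refilling the
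first ten such pairs in every damaged block with unused values outside $D$.
The map $f\mapsto\tau f$ is a bijection between the classes for $x$ and those
for $x'$, and it changes boundedly many positions. By $(*)$, corresponding
classes contain the same number of elements of $P$ and of $Q$, up to a factor
$1+O(n^{-4})$. Thus $P$ and $Q$ are $C$-linked. Finally, reveal the digits in
$Z$ one at a time. This proves the first assertion, and the assertion on
adjacent levels follows from (\ref{exact}).

In a coset direction, the digits $y_i$ with $i>p$ form a product of ranked
posets, each with one element of rank $0$ below $i-1$ elements of rank $1$. The
product theorem \cite{H74,HK} states that the normalized matching property
together with log-concavity of the rank sizes is preserved by products. The
normalized matching property is the required inequality.
\end{proof}

\noindent{\bf Ranges.} Put $k_*=\lfloor N_0/1000\rfloor$,
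$K_0=\lfloor7N_0/8+\beta n\rfloor$, and $K_\xi=2k_*$ for $\xi\ne0$. Let
$$
 V_\xi=\{k_\xi\le K_\xi+\beta n\},\qquad H_\xi=\{k_\xi\le K_\xi+2\beta n\},
$$
where $2\beta n\le k_*$. For $\xi\ne0$, a point of $H_\xi$ has output beginning
with $(1,w_i)$ in all but $6k_*$ of the first $N_0$ blocks. Hence \emph{the
sets $H_\xi$ are pairwise disjoint}. In a block direction
$\mu(H_\xi)\le2^{-\lambda N/2}$. In a coset direction
$\mu(H_\xi)\le n^{6k_*}p!/n!\le n^{-50N_0}$, and $I(s)=\kappa s$ for $s$ this
small.

Each direction is responsible for a range $[m_\xi^-,m_\xi^+]$ of cardinalities:
$$
\begin{array}{lll}
 \mbox{main:}& m^-=|\{k_\xi\le k_*\}|,& m^+=\lfloor M\Theta(-t/2)\rfloor;\\
 \mbox{block:}& m^-=|\{k_\xi\le k_*\}|,& m^+=|\{k_\xi\le k_*+2\}|;\\
 \mbox{coset:}& m^-=|\{k_\xi=0\}|,& m^+=|\{k_\xi\le1\}|.
\end{array}
$$
\emph{These ranges cover all integers in $[1,M\Theta(-t/2)]$.} Indeed, a coset
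range contains $[p!,(p+1)!]$, so the coset ranges cover $[1,n^{-64N_0}M]$. By
(\ref{binom}), $m^+$ for $(\lambda,N+1)$ exceeds $m^-$ for $(\lambda,N)$. So the
ranges with a given $\lambda$ cover $[2^{-\lambda N_1/2}M,2^{-\lambda N_0}M]$,
and together they cover $[n^{-64N_0}M,4^{-N_0}M]$. Finally,
$m_0^-\le4^{-N_0}M$.

\section{Ordering the levels}\label{sorders}

For each direction we fix a linear order of $\Pi_n$ along which $k_\xi$ is
nondecreasing. In a coset direction any such order will do.

In the other directions we use the \emph{snake order} on a grid. It sorts by
the first coordinate, and runs through successive slices alternately in their
snake order and in its reverse. Order the \emph{fibres} $F_k\times\{z\}$ by the
snake order of $(k,z)$. By Lemma~\ref{levels}, each $F_k$ is connected by steps
of length $C\Lambda^2$, and we can choose $f_k\in F_k$ with $f_{k+1}$ within
distance $C$ of $f_k$. The vertices of a connected graph can be listed, starting
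from any vertex, with consecutive ones at distance at most $3$ \cite{Sek}. List
$F_k$ in this way from $f_k$, and run through the fibres of the level
alternately forwards and backwards. Since $|Z|$ is even, \emph{consecutive
permutations are at distance at most $C\Lambda^2$}.

Let $r(\sigma)\in[M]$ be the rank of $\sigma$. We attach to $\sigma$ the
interval and the \emph{position}
$$
 \iota(\sigma)=\Big(\frac{r(\sigma)-1}M,\frac{r(\sigma)}M\Big),\qquad
 u(\sigma)=\Theta^{-1}\Big(\frac{r(\sigma)}M\Big).
$$
Through $\Theta^{-1}\circ\iota$, a set of consecutive points occupies an
interval of $\R$, whose length we call its \emph{width}. Put
$x_\xi^\pm=\Theta^{-1}(m_\xi^\pm/M)$, and let $x_\xi^*$ be the upper end of the
level $K_\xi$. Define
$$
 \psi_\xi(\sigma)=\min\{x_\xi^*,\max\{x_\xi^-,u(\sigma)\}\}.
$$

Call a level \emph{regular} if it lies in $H_\xi$ and its index is at least
$k_*$ (at least $1$ in a coset direction). In a block direction, a regular
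level multiplies the measure of the sublevel set by at most $C2^\lambda$, and
$I(s)\ge c\Lambda^2\lambda s$ there. In a coset direction the factor is at most
$n^2$, and $I(s)=\kappa s$. In both cases the width is at most $C/\Lambda^2$. In
the main direction, standard binomial estimates show that a regular level $k$
changes $v=\log\frac s{1-s}$ by at most
$C(|k-7N_0/8|/n+n^{-1/2})\le C\sqrt{(1+|v|)/n}$. Its width is therefore at most
$C/\Lambda$. Consequently
\begin{equation}\label{lip}
 \mbox{$\psi_0$ is $(C/\Lambda)$-Lipschitz, and $\psi_\xi$ is
 $(C/\Lambda^2)$-Lipschitz for $\xi\ne0$.}
\end{equation}
Conversely, apply Lemma~\ref{length} to a sublevel set in $\Pi_n$. It shows that
two levels whose intervals are within distance $h\ge1$ have indices differing by
at most $C\Lambda^2h$ (by at most $C\Lambda h$ if positions are measured in the
slow model). So, for small $\gamma$, we have $x_0^*\ge T+1$ and
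$x_\xi^*\ge x_\xi^++T+1$ for every $\xi$.

In the main and block directions, a \emph{cell of depth $i$} is obtained from a
level by fixing the first $i$ coordinates in $Z$, except that the first and the
last levels are not subdivided. We use only $i=50$ and $i=200$. By
(\ref{binom}), adjacent levels have sizes within a factor $n^2$. A point $s$ of
a level other than the first and the last has $\bar s$ between $n^{-2}$ and $n$
times the measure of that level. By (\ref{basic}), in either model, such a
level has width at least $n^{-3}$, and its cells have widths between $n^{-3-i}$
and
$$\ell_i=n^{5-i}.$$
In a coset direction the cells are the levels.

Two cells of one level are matched by changing $i$ digits. Lemmas~\ref{length}
and \ref{levels} therefore give the following, with $R_1=C\Lambda^2$. Let
$t\ge1$, and let $P,Q$ be cells of the same depth whose intervals are within
distance $t+1$. In the main and block directions,
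\begin{equation}\label{expand}
 \mu_Q(A^{(R_1t)})\ge\phi_{C_0t+1}(\mu_P(A))\qquad(A\subset P).
\end{equation}
The same holds in the slow model with radius $C\Lambda t$. In a coset direction,
(\ref{expand}) holds with right-hand side $\mu_P(A)$.

We next assign to each permutation a second interval, which records when the
neighbourhood of an initial segment should reach it.

\begin{lemma}\label{slots}
For every direction and every $1\le t\le T$ there is a bijection $J$ from
$\Pi_n$ to the intervals $((i-1)/M,i/M)$, $i\in[M]$, with the following
properties. Let $\ell=\ell_{200}$, or $\ell=1/100$ in a coset direction, and let
$z$ and $z+t+1$ belong to the closed intervals of regular levels.
\begin{itemize}
\item[(a)] If $J(\pi)\subset[\Theta(z+t),1]$, then $u(\pi)\ge z+t-2\ell$.\\
If $J(\pi)\subset[0,\Theta(z+t)]$, then $u(\pi)\le z+t+2\ell$.
\item[(b)] If $\Theta(z+t)\in J(\pi)$, then $d(\sigma,\pi)\le R_1t$ for some
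$\sigma$ such that $\phi_t(\iota(\sigma))$ meets $J(\pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Use cells of depth $200$, identified with subintervals of $[0,1]$. Obtain
$\tilde\phi$ from $\phi_t$ by linear interpolation on the first and the last
level, and on every level in a coset direction. This does not change $\phi_t$ in
the range considered in the statement. Allow $\pi$ to receive an interval $J$ if
there is $\sigma$ such that $\tilde\phi(\iota(\sigma))$ meets $J$,
$d(\sigma,\pi)\le R_1t$, and the cell of $\pi$ meets the image of the cell of
$\sigma$. Any bijection respecting this rule satisfies (b). It also satisfies
(a), since cells in regular levels have width at most $\ell$.

We check Hall's condition. Given a family $Y$ of intervals, let $A$ consist of
all $\sigma$ for which $\tilde\phi(\iota(\sigma))$ meets one of them. Write
$w(S)$ for the length of $\tilde\phi(\iota(S))$, so that $w(A)\ge|Y|/M$. On a
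cell $P$ the derivative $\tilde\phi'$ varies by a factor at most $1+1/n$. Hence
$w(A\cap P)/w(P)\le\phi_1(\mu_P(A))$; in a coset direction the ratio equals
$\mu_P(A)$. By (\ref{expand}), the permutations allowed for $Y$ have density at
least $w(A\cap P)/w(P)$ in every cell $Q$ meeting $\tilde\phi(P)$. Their measure
is therefore at least
$$
 \sum_{P,Q}|\tilde\phi(P)\cap Q|\,\frac{w(A\cap P)}{w(P)}=w(A)\ge\frac{|Y|}M.
 \qedhere
$$
\end{proof}

The reason for using the snake order is the following directed Poincar\'e
inequality. We prove it by the method of canonical paths.

\begin{lemma}\label{poinc}
In the main or a block direction, let $W$ be a union of at most $n^{20}$
consecutive cells of depth $50$, lying in at most two regular levels. For
$A\subset W$, let $\Inv A$ be the number of pairs $\sigma<\sigma'$ with
$\sigma\in W\setminus A$ and $\sigma'\in A$. Let $\partial A$ be the set of
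$\sigma$ occurring in such a pair with $d(\sigma,\sigma')\le C\Lambda^2$. Then
$$\Inv A\le n^{30}\,|W|\,|\partial A|.$$
\end{lemma}

\begin{proof}
For a function $a$ on a grid $Y=[q_1]\times\dots\times[q_s]$ in snake order,
\begin{equation}\label{snake}
 \sum_{y<y'}(a_{y'}-a_y)_+\le\max_iq_i\cdot\prod_i(q_i+1)
 \sum_{y<y'\ \mathrm{adjacent}}(a_{y'}-a_y)_+ .
\end{equation}
Replacing $a$ by $-a$ gives the same inequality for the reversed order. To prove
(\ref{snake}) by induction, write $Y=[q_1]\times Y'$ and join each point $(i,x)$
to each earlier point $(i',x')$ by a decreasing path. The path changes the first
coordinate by unit steps. If $x\ne x'$, it also jumps from $x$ to $x'$ in a
slice where $x$ comes after $x'$. Such slices alternate with the others. We use
the highest and the lowest one in $[i',i]$, each with weight $1/2$. A given jump
in slice $p$ then has total weight at most $p+(q_1-p+1)=q_1+1$, and a given unit
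step has weight at most $q_1^2|Y'|$. The induction hypothesis in each slice
completes the proof of (\ref{snake}).

The fibres of $W$ form such a grid $Y$, whose first coordinate numbers the
cells. The constant in (\ref{snake}) is at most $2n^{21}|Y|$. Let $a_y$ and $b_y$
be the densities of $A$ and $\partial A$ in the fibre $y$, and let $f$ be the
largest size of a fibre. Then $\sum b_y\le n^2|\partial A|/f$,
$f|Y|\le n^2|W|$ and $f^3\le|W|$. By Lemmas~\ref{length} and \ref{levels},
\begin{equation}\label{adj}
 a_y+b_y\ge a_{y'}+n^{-1/2}\bar a_{y'}\qquad\mbox{for adjacent }y<y'.
\end{equation}
Also,
$$
 \Inv A\le f^2\sum_{y\le y'}(1-a_y)a_{y'}
 \le f^2\sum_{y<y'}(a_{y'}-a_y)_++f^2\sum_{y\le y'}\min\{\bar a_y,\bar a_{y'}\}.
$$
By (\ref{snake}) and (\ref{adj}), the first term is at most
$2n^{26}|W||\partial A|$. Summing (\ref{adj}) over consecutive fibres gives
$\sum\bar a_y\le\sqrt n(\sum b_y+2)$. If $|\partial A|\ge f$, this bounds the
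second term by $n^5|W||\partial A|$.

Consecutive permutations are close, so every run of $A$ which does not start at
the beginning of $W$ is preceded by a point of $\partial A$. If
$1\le|\partial A|<f$, at most $3|\partial A|$ fibres have $\bar a_y\ne0$, and
the second term is at most $9f^3|\partial A|$. If $\partial A$ is empty, then
$\Inv A=0$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sproof}

\noindent{\bf The metric.} Put
$$
 \rho_0(\sigma,\pi)=\max\Big\{\frac{d(\sigma,\pi)}R,\
 \max_\xi|\psi_\xi(\sigma)-\psi_\xi(\pi)|\Big\}.
$$
By (\ref{lip}), this is a metric with $d/R\le\rho_0\le d/2$. For $1\le t\le T$,
say that the direction $\xi$ \emph{forbids} the ordered pair $(\sigma,\pi)$ if,
with $r$ and $J$ belonging to $\xi$ and $t$,
$$
 r(\sigma)\le m_\xi^+\qquad\mbox{and}\qquad
 J(\pi)\subset\big[\phi_t\big(\max\{r(\sigma),m_\xi^-\}/M\big),\,1\big].
$$
By Lemma~\ref{slots}(a), with $\ell$ as there, a forbidden pair satisfies
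\begin{equation}\label{forb}
 \psi_\xi(\pi)-\psi_\xi(\sigma)\ge t-2\ell .
\end{equation}
Let $G_t$ be the set of pairs with $\rho_0\le t+1/10$ which are not forbidden,
in either order, by any direction. Let $G_{T+1}$ consist of all pairs. For
$t\le T$ we have
$$\{\rho_0\le t-1/10\}\subset G_t\subset\{\rho_0\le t+1/10\}.$$
So the relations $G_t$ increase, and
$G_s\circ G_t\subset G_{\min\{s+t+1,T+1\}}$. Hence
$$
 \rho(\sigma,\pi)=1+\min\{t\ge1:(\sigma,\pi)\in G_t\}\qquad(\sigma\ne\pi)
$$
defines a metric. It satisfies $\min\{d/R,T\}\le\rho\le d+1$, and so
$c_0d_n\le\rho\le2d_n$. The case $t=0$ of (\ref{formula}) is trivial. Fix
$1\le t\le T$. Then $A^\rho_{t+1}=G_t(A)$.

\medskip
\noindent{\bf The upper bound.} If $m\le M\Theta(-t/2)$, choose $\xi$ with
$m_\xi^-\le m\le m_\xi^+$, and let $A$ be its initial segment of size $m$. No
$\pi\in G_t(A)$ has $J(\pi)\subset[\phi_t(m/M),1]$. Hence
$|G_t(A)|\le\lceil M\phi_t(m/M)\rceil$.

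For larger $m$, put $m'=M-\lceil M\phi_t(m/M)\rceil\le M\Theta(-t/2)$, and let
$B$ be the segment of size $m'$ just described (empty if $m'=0$). By the
symmetry of $\nu$, $\phi_t(m'/M)\le1-m/M$. So at least $m$ points lie outside
$G_t(B)$, and the neighbourhood of any $m$ of them misses $B$.

\medskip
\noindent{\bf The lower bound in one direction.} Let $R_2=R_1+C\Lambda^2$, and
let $G'$ consist of the pairs in $G_t$ with $d\le R_2t$. We take $R\ge R_2$, and
$\gamma$ so small that $100RT\le\beta n$.

\begin{proposition}\label{one}
Let $0<\mu(A)\le\mu(B)$, and suppose that $A\times B$ contains no pair from
$G'$. Assume that (i) $A\subset V_\xi$ for some $\xi$, or (ii)
$\mu(A)\ge e^{-\delta n}$. Then $\phi_t(\mu(A))+\mu(B)\le1$.
\end{proposition}

\begin{proof}
The $R_2t$-neighbourhood of $V_\xi$ lies in $H_\xi$, where every
$\psi_{\xi'}$ with $\xi'\ne\xi$ is constant. By (\ref{forb}), the other
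directions place no restriction on pairs in $H_\xi$.

Suppose first that (i) holds with a coset direction. On the relevant range
$\phi_t(s)=e^{\kappa t}s$, and $e^{\kappa t}$ is an integer. Each $\sigma\in A$
thus has $e^{\kappa t}$ points $\pi$ of its own with
$J(\pi)\subset\phi_t(\iota(\sigma))$. By Lemma~\ref{slots} they satisfy
$d(\sigma,\pi)\le R_1t$ and $0\le\psi_\xi(\pi)-\psi_\xi(\sigma)\le t+1/10$.
These pairs are not forbidden, and the assertion follows.

In the remaining instances of (i), we work in the direction $\xi$ with the model
(\ref{model}). In case (ii), we work in the direction $\xi=0$ with the slow
model. Then $\mu(A),\mu(B)\in[e^{-\delta n},1-e^{-\delta n}]$, so the two models
agree near all the positions singled out below. Suppose that
$\phi_t(\mu(A))+\mu(B)>1$.

\smallskip
\emph{Step 1. Reduction to the line.} For $i\in\{50,200\}$, let $a_i(u)$ and
$b_i(u)$ be the densities of $A$ and $B$ in the cell of depth $i$ at position
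$u$. We claim that
\begin{equation}\label{sep}
 (a_i,b_i)\ \mbox{ is $(t-10\ell_i,\ C_0t+1)$-separated.}
\end{equation}
If two cells are at distance less than $t-10\ell_i$, the values of $\psi_\xi$ on
them differ by at most $t-8\ell_i$. In case (ii) this uses $I^\circ\le I$. By
(\ref{forb}), the direction $\xi$ permits all pairs from these cells. The other
directions permit the pairs used in (\ref{expand}) starting from $A$. In case
(i) this was noted above. In case (ii) these pairs have $d\le C\Lambda t$, so by
(\ref{lip}) every other $\psi_{\xi'}$ changes by at most $Ct/\Lambda\le t/2$.
Now (\ref{expand}) gives (\ref{sep}).

Apply Lemma~\ref{stab} to $(a_{200},b_{200})$, with $t-n^{-190}$ in place of
$t$. Its last hypothesis holds in a block direction because $\mu(V_\xi)<1/4$,
and in the main direction because every cell has measure at least $e^{-n}$.
After possibly exchanging $A$ and $B$, we obtain, with
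$x=\Theta^{-1}(\mu(A))$,
\begin{equation}\label{near}
\begin{gathered}
 \int|a_{200}-\one_{(-\infty,x)}|\,d\nu\le n^{-79}\theta(x),\\
 \int|b_{200}-\one_{(x+t,\infty)}|\,d\nu\le n^{-79}\theta(x+t).
\end{gathered}
\end{equation}
In a block direction there is no exchange, since $A\subset V_\xi$.

By (\ref{near}), $A$ has density greater than $1/2$ in a cell within $n^{-70}$
of $x$, and $B$ has density greater than $1/2$ in a cell within $n^{-70}$ of
$x+t$. By (\ref{expand}), these cells contain $\sigma\in A$ and $\pi\in B$
within the radius used there. The other directions permit this pair, and
$\rho_0(\sigma,\pi)\le t+1/10$. So $\xi$ forbids $(\sigma,\pi)$. It follows that
$$
 x_\xi^--n^{-60}\le x\le x_\xi^++n^{-60}.
$$
In particular $x$ and $x+t$ lie in regular levels, and $x\le-t/2+n^{-60}$. Put
$$
 w=\theta(x+t)/\theta(x),\qquad \ell=\ell_{50}=n^{-45},\qquad\omega=n^{-35}.
$$
Then $w\ge1-1/n$, and $\phi_t'(\Theta(z))=w(1+O(n^{-30}))$ for
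$|z-x|\le2\omega$. For such $z$, Lemma~\ref{slots}(a) applied at $z+\ell$ gives
\begin{equation}\label{acc}
 J(\pi)\mbox{ meets }[0,\Theta(z+t)]\quad\Longrightarrow\quad
 u(\pi)\le z+t+2\ell .
\end{equation}
Let $D$ be the union of the intervals $J(\pi)$ with $\pi\notin B$. Its length is
$|D|=1-\mu(B)$. We estimate it in three ranges.

\smallskip
\emph{Step 2. The upper range.} Starting just above $x+\ell$, take an increasing
sequence of $n^9+2$ endpoints of cells of depth $50$, with gaps between $20\ell$
and $21\ell$. Since $(1-n^{-7})^{n^9}<1/M$, some two consecutive terms $z^+<z'$
satisfy
$$
 \mu(A\cap\{u>z'\})\ge(1-n^{-7})e^+,\qquad e^+=\mu(A\cap\{u>z^+\}).
$$
Apply Lemma~\ref{wall} at the point $z'$ to $a_{50}\one_{(z',\infty)}$ and
$b_{50}$, with $t-10\ell$ in place of $t$. Its hypotheses follow from
(\ref{near}). Indeed, the cells meeting $[z',z'+1/n]$ have measure at least
$n^{-54}\theta(x)$. In a block direction so do all later cells meeting $A$, and
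in the main direction $\Theta(z')\ge e^{-n}$.

The points outside $B$ counted by the lemma lie in cells above $z^++t+9\ell$. By
(\ref{acc}), with $s^+=\Theta(z^+)$,
\begin{equation}\label{up}
 |D\cap[\phi_t(s^+),1]|\ge(1+n^{-7})\,w\,e^+ .
\end{equation}

\emph{Step 3. The lower range.} In the same way, going down from $x-\ell$, we
find endpoints $z''<z^-$ with $z^--z''\ge20\ell$ and
$$
 \mu(B\cap\{u\le z''+t+2\ell\})\ge(1-n^{-7})\,\mu(B\cap\{u\le z^-+t+2\ell\}).
$$
Let $y$ be an endpoint of a cell in $[z''+t+2\ell,z''+t+3\ell]$. Apply
Lemma~\ref{wall}, reflected in the origin, to $b_{50}\one_{(-\infty,y)}$ and
$a_{50}$. This is allowed by (\ref{near}) and because
$\Theta(-y)\ge\Theta(-x_0^*)\ge e^{-n}$. As $y-(t-10\ell)\le z^-$, we obtain
$$
 \mu(B\cap\{u\le z^-+t+2\ell\})\le(1-n^{-7})\,w\,e^-,\qquad
 e^-=\mu(\{u\le z^-\}\setminus A).
$$
By (\ref{acc}), with $s^-=\Theta(z^-)$,
\begin{equation}\label{low}
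 |D\cap[0,\phi_t(s^-)]|\ge\phi_t(s^-)-(1-n^{-7})\,w\,e^- .
\end{equation}

\emph{Step 4. The middle range.} Since $|z^\pm-x|\le\omega$, the set
$W=\{z^-<u\le z^+\}$ satisfies the hypothesis of Lemma~\ref{poinc}. Put
$A'=A\cap W$ and $\alpha=\mu(A')$.

Let $\sigma\in A'\cup\partial A'$, and choose $\sigma'\in A'$ with
$\sigma'\ge\sigma$ and $d(\sigma,\sigma')\le C\Lambda^2$. Suppose that $J(\pi)$
meets $\phi_t(\iota(\sigma))$. Since $\phi_t'\ge1/2$ here, $J(\pi)$ meets the
images of at most three consecutive points. By Lemma~\ref{slots},
$d(\sigma',\pi)\le R_2t$ and $\psi_\xi(\pi)-\psi_\xi(\sigma')=t+O(\omega)$. The
pair $(\sigma',\pi)$ is not forbidden, because $\sigma'\ge\sigma$. Hence it lies
in $G'$, and $\pi\notin B$. We conclude that $D$ contains
$\phi_t(\iota(A'\cup\partial A'))$, up to finitely many points.

The contribution of $\partial A'$ is at least $w|\partial A'|/(2M)$. Comparing
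$A'$ with the initial segment of $W$ of the same size, we see that the
contribution of $A'$ is at least
$$
 \phi_t(s^-+\alpha)-\phi_t(s^-)-\frac{\Inv A'}{M^2}\max_{[s^-,s^+]}|\phi_t''|.
$$
Here $|\phi_t''|\le C\kappa w/\theta(x)$ and $|W|\le3\omega\theta(x)M$. By
Lemma~\ref{poinc}, the last term is at most $C\kappa n^{-5}w|\partial A'|/M$.
Therefore
\begin{equation}\label{mid}
 |D\cap[\phi_t(s^-),\phi_t(s^+)]|\ge\phi_t(s^-+\alpha)-\phi_t(s^-).
\end{equation}

Add (\ref{up}), (\ref{low}) and (\ref{mid}). The numbers $s^-+\alpha$ and
$\mu(A)=s^-+\alpha+e^+-e^-$ both lie in $[s^-,s^+]$. By the mean value theorem,
$$
 1-\mu(B)\ge\phi_t(s^-+\alpha)+(1+n^{-7})we^+-(1-n^{-7})we^-\ge\phi_t(\mu(A)).
$$
This is a contradiction.
\end{proof}

\noindent{\bf The lower bound in general.} We must show that
$\phi_t(\mu(A))+\mu(B)\le1$ whenever $A\times B$ contains no pair from $G_t$.
The inequality is symmetric in $A$ and $B$, so assume $0<\mu(A)\le\mu(B)$. By
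Proposition~\ref{one}(ii), we may also assume that $\mu(A)<e^{-\delta n}$. Put
$$
 A_\xi=A\cap V_\xi,\qquad A_*=A\setminus\bigcup_\xi V_\xi,\qquad
 V_\xi^+=\{k_\xi\le K_\xi+\beta n+2R_2t\}.
$$
Proposition~\ref{one}(i), applied to $A_\xi$ and the complement of $G'(A_\xi)$,
gives
\begin{equation}\label{inner}
 \mu(G_t(A)\cap V_\xi^+)\ge\phi_t(\mu(A_\xi)).
\end{equation}

For small $\gamma$ we have $\phi_{20T}(e^{-\delta n})\le e^{-\delta n/2}$. Also
$I(s)\ge s/10$ for $s\le e^{-\delta n/2}$. By Lemma~\ref{length}, for a suitable
$R_3=C\Lambda^2$ the set $Y=A_*^{(R_3t)}$ satisfies
$$
 \mu(Y)\ge\phi_{20t}(\mu(A_*))\ge6^t\phi_t(\mu(A_*)).
$$
Using Lemma~\ref{levels}, move each level of $Y\cap V_\xi^+$ up by
$h=2(R_2+R_3)t+2$ levels without decreasing its density. The resulting set lies
in $H_\xi\setminus V_\xi^+$. Inside $H_\xi$, each level is at least $1-C\beta$
times as large as the preceding one (for $\xi\ne0$ the sizes increase). For
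small $\beta$, the measure is therefore multiplied by at least
$(1-C\beta)^h\ge2^{-t}$.

Take either the union of these disjoint sets or
$Y\setminus\bigcup_\xi V_\xi^+$, whichever is larger. Its measure is at least
$2^{-t-1}\mu(Y)\ge\phi_t(\mu(A_*))$, and it misses every $V_\xi^+$. For large
$R$, it lies within distance $R_3t+Ch\le Rt$ of $A_*$. Every $\psi_\xi$ is
constant outside $V_\xi$, so this set is contained in $G_t(A_*)$. Together with
(\ref{inner}) and the subadditivity of the concave function $\phi_t$, this gives
$$
 1-\mu(B)\ge\phi_t(\mu(A_*))+\sum_\xi\phi_t(\mu(A_\xi))\ge\phi_t(\mu(A)).
$$
Taking for $B$ the complement of $G_t(A)$, we get
$|G_t(A)|\ge M\phi_t(|A|/M)$ for every $A$. The left-hand side is an integer,
and (\ref{formula}) follows. \qed

\section{Concluding Remarks}

We first return to the Hamming metric.

\begin{corollary}\label{cor}
There are absolute constants $c_1,C_1>0$ such that, for $n\ge n_0$, every
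integer $C_1\le t\le T$ and every $1\le m\le M$,
$$
 M\phi_{c_1t}(m/M)\le\min_{|A|=m}|A^{d_n}_t|\le\lceil M\phi_t(m/M)\rceil .
$$
The upper bound holds for all integers $1\le t\le T$.
\end{corollary}

\begin{proof}
We have $A^{(t/2)}\subset A_t^{d_n}\subset A^{(t)}\subset A^\rho_{t+1}$. Apply
Lemma~\ref{length} and Theorem~\ref{main}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{neg}.} We may assume that
$t=\lceil2D\rceil\le T$. Let $A_0$ be a singleton in the family, and let
$A_{i+1}=(A_i)^\varrho_{2D}$. Then $A_{i+1}\supset A_i^{(1)}$, so
$A_{n-1}=\Pi_n$. On the other hand, $A_i$ is extremal and
$A^\varrho_{2D}\subset A_t^{d_n}$ for every $A$. By Corollary~\ref{cor},
$|A_{i+1}|\le\lceil M\phi_t(\mu(A_i))\rceil$.

The inequality $\phi_1(s)\ge s+1/M$ holds at $s=1/M$ and $s=1/2$, and by
concavity in between. Hence $\mu(A_{i+1})\le\phi_{t+1}(\mu(A_i))$ as long as
$\phi_t(\mu(A_i))\le1/2$. Since $I(s)\le C\Lambda^2s\log(1/s)/n$ for
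$s\le e^{-n}$, we obtain
$$
 n(t+1)\ge-\Theta^{-1}(1/M)=\int_{1/M}^{1/2}\frac{ds}{I(s)}
 \ge\frac{cn}{\Lambda^2}\int_n^{\log n!}\frac{dL}{L}
 \ge\frac{c'}{\Lambda^2}\,n\log\log n .
$$
As $\Lambda$ is an absolute constant, the theorem follows. \qed

\medskip
Our construction singles out particular positions and particular orders, and it
does not describe all extremal sets. It leaves the following question open.

\begin{prob}
Is there a left-invariant metric on $\Pi_n$, equivalent to $d_n$ with absolute
constants, whose isoperimetric problem can be solved exactly?
\end{prob}

\end{document}
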